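\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\appheading}[1]{\par\medskip\noindent\textit{#1.}\enspace}

\begin{document}
\title{Jackpots, Deposits, and the Limits of Anonymous Rewards in Blockchain Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limits of Anonymous Rewards in Participation Games}
\institute{}
\maketitle

\begin{abstract}
In a blockchain participation game with upfront commitment, a common reward that induces the least-selectable user to commit overpays users who are selected more often. Zhang showed that adding a registration reward can reduce this rent. We determine how much further it can be reduced by any anonymous payment rule that supports full contribution as a Nash equilibrium. Users are risk neutral, have common costs, and are selected independently. The population size $n$ grows, selection probabilities have a limiting distribution bounded away from zero and one, and the success threshold stays a constant fraction below the expected committee size. Among nonnegative rules with subexponential payments, two rewards are already asymptotically optimal, and we find the exact tradeoff between rent and the exponent of the largest payment. If a user may gain or lose up to $D$, the minimum rent falls linearly in $D/\sqrt n$ and reaches zero at an explicit threshold. Without registration payments, the tradeoff is a staircase. When gains and losses are bounded by $n^\gamma$, with $2\gamma>0$ not an integer, the limiting rent is the value of a one-sided approximation problem for polynomials of degree $\lceil2\gamma\rceil$. Its worst case is given by a Chebyshev polynomial, and it is positive for every $\gamma$ if the limiting distribution has infinite support.
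\end{abstract}

\section{Introduction}

Committee protocols need operators to be ready before they know whether they will be called. In Zhang's model of upfront commitment~\cite{zhang}, a user pays $\alpha$ to register and a further $\beta$ to reserve capacity. User $i$ is then selected with probability $q_i$, and the task succeeds if at least $k$ committed users are selected. Readiness costs everyone the same, but it is observed only upon selection. A reward that compensates a rarely selected user therefore leaves a rent to a frequently selected one.

Zhang studies two success-contingent rewards, one for registration and one for verified contribution. Under homogeneous selection the second suffices to support full contribution at minimum outlay. Under heterogeneous selection it need not: in a two-user instance, using both lowers the outlay from $15$ to $38/3$~\cite[Sect.~5]{zhang}. If a second instrument helps, how much could be saved with arbitrarily many?

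We allow a registrant's payment to be any function of whether that user contributed and of how many users did. Payments lie in an interval $[-D,M]$, where $D$ is a forfeitable deposit and $M$ is a cap. Some bound is needed, because paying $(\alpha+\beta)/\prod_iq_i$ to each user when all $n$ are selected removes the rent entirely. The question is how large payments must be before they improve on two rewards.

\paragraph{Contributions.}
\emph{A lower bound for every population.} With zero public value, we bound each user's rent under every anonymous rule that supports full contribution. Suppose that $\alpha/\beta$ and the ratios $q_i/q_j$ are bounded and all $q_i\leq1/2$. Then a nonnegative rule can remove a fixed fraction of the two-reward rent only with payments of size $\beta(\min_iq_i)^2e^{\Omega(n)}$. The exponent is linear in the population size even when committees are small (Section~\ref{sec:finite}).

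\emph{Exact tradeoffs.} The bound is asymptotically tight in large regular populations, where selection probabilities have a limiting distribution inside $(0,1)$ and $k$ is a constant fraction below the expected committee size. We obtain the minimum rent as a function of $(\ln M)/n$ when $D=0$, and as a function of $D/\sqrt n$ when $M=D$. In both cases it is attained by two rewards with a raised payment threshold. Deposits of order $\sqrt n$ remove a rent that otherwise requires exponential jackpots (Section~\ref{sec:large}).

\emph{A staircase without registration payments.} In the same populations, suppose that only selected contributors are paid or charged. With payments bounded by $n^\gamma$ and $d/2<\gamma<(d+1)/2$, the limiting rent depends on $\gamma$ only through the integer $d$. We determine it for every limiting distribution and compute its worst case. With infinitely many types, no polynomial deposit removes it. Registration payments thus reduce the deposit needed from superpolynomial to order $\sqrt n$ (Section~\ref{sec:zero}).

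Proofs not given in the main text are in Appendix~\ref{app:all}.

\paragraph{Related work.}
Chaidos et al.~\cite{chaidos} introduced blockchain participation games and compared paying selected users with paying all participants. Zhang~\cite{zhang} moved the contribution cost before selection and optimized the two payments jointly. We keep that game and objective and enlarge the class of payments.

The anonymous contracts of Br\"ustle et al.~\cite{brustle} are the closest model of count-dependent pay. They pay or charge only successful agents, as do the rules of Section~\ref{sec:zero}, and they allow unequal costs. Br\"ustle et al.\ give nearly tight welfare approximations under limited liability. They also show that unrestricted negative payments extract the full welfare when success probabilities are distinct. For common costs and the goal of inducing all agents to work, we treat the polynomial range between these two regimes, and we show that their exact extraction can require exponential payments. Equal-pay constraints with a single joint outcome are studied in~\cite{ding,feldman}.

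Several ingredients have classical counterparts. Large transfers on rare events go back to Mirrlees~\cite{mirrlees}, and group penalties below a target to Holmstr\"om~\cite{holmstrom}. Cr\'emer and McLean~\cite{cremer} extract rents through differences in beliefs about other agents, and Robert~\cite{robert} shows that limited liability restricts such extraction. The scale $n^{-1/2}$ is the familiar bound on average individual influence~\cite{alnajjar}. Lemma~\ref{lem:shift} is an estimate of the kind used for binomial noise in differential privacy~\cite{dwork}. Section~\ref{sec:zero} draws on generating-function expansions of Poisson-binomial laws~\cite{roos}, and its use of Chebyshev polynomials parallels that in property estimation~\cite{wuyang}.

\section{The Model}
\label{sec:model}

The game is that of~\cite{zhang}, with more general payments. Appendix~\ref{app:model} proves the two lemmas of this section.

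\paragraph{Users, strategies, and parameters.}
Each risk-neutral user in $N=\{1,\dots,n\}$ abstains at no cost, chooses bare registration at cost $\alpha>0$, or commits at cost $\Gamma:=\alpha+\beta$, where $\beta>0$. Independent draws $X_i\sim\mathrm{Bernoulli}(q_i)$ then determine selection, with $0<q_1\leq\dots\leq q_n<1$. If at least $k\in\{1,\dots,n-1\}$ committed users are selected, the task succeeds and everyone receives public value $v\geq0$. For $S\subseteq N$, write $S_{-i}:=S\setminus\{i\}$ and
\[
X_S:=\sum_{i\in S}X_i,\qquad \Sigma(y,S):=\Pr[X_S=y],\qquad P(x,S):=\Pr[X_S\geq x].
\]
Let $\mu:=\sum_iq_i$, $\sigma^2:=\sum_iq_i(1-q_i)$, and $x^+:=\max\{x,0\}$.

\paragraph{Payment rules.}
The protocol observes registrations and delivered contributions. It cannot tell a bare registrant from a committed user who was not selected. An anonymous \emph{rule} is a pair $(f,g)$: when $x$ contributions are delivered, each selected contributor receives $f(x)$ and every other registrant receives $g(x)$. Abstainers receive no payment.

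A \emph{$(D,M)$-rule} takes values in $[-D,M]$, where $D,M\geq0$, and makes no positive payment when $x<k$. None of our lower bounds uses the last condition. A rule is \emph{zero-registration} if $g\equiv0$. The \emph{two-reward schemes} of~\cite{zhang} are
\[
g(x)=r_1\mathbf 1[x\geq k],\qquad f(x)=(r_1+r_2)\mathbf 1[x\geq k],\qquad r_1,r_2\geq0.
\]
Randomization and dependence on the number of registrants would add nothing, since only expected payments with $n$ registrants enter the constraints below.

\paragraph{Payoffs.}
A rule is \emph{supporting} if full contribution, where every user commits, is a Nash equilibrium. At that profile, user $i$'s expected payment and its margin over the payment for bare registration are
\begin{align*}
p_i&:=q_i\,\E f(X_{N_{-i}}+1)+(1-q_i)\,\E g(X_{N_{-i}}),\\
m_i&:=q_i\,\E\big[f(X_{N_{-i}}+1)-g(X_{N_{-i}})\big].
\end{align*}

\begin{lemma}[Equilibrium constraints]\label{lem:constraints}
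Let $v_i:=vq_i\Sigma(k-1,N_{-i})$. A rule is supporting if and only if $p_i\geq\Gamma-v_i$ and $m_i\geq\beta-v_i$ for all $i$. For $i\neq1$ and $Y_i:=X_{N\setminus\{1,i\}}$,
\begin{align}
p_i-p_1&=(q_i-q_1)\,\E[f(Y_i+1)-g(Y_i+1)],\label{eq:pdiff}\\
m_i-m_1&=(q_i-q_1)\,\E[f(Y_i+1)-g(Y_i)].\label{eq:mdiff}
\end{align}
\end{lemma}

The \emph{rent} of a rule is $\frac1n\sum_ip_i-\Gamma$, its net outlay per user in excess of cost. Let $R_n(D,M)$ be the infimum rent of supporting $(D,M)$-rules, and let $R_n^0(D,M)$ be the infimum over zero-registration ones. When $v=0$, supporting rules have nonnegative rent, and rewards tailored to each $q_i$ would attain zero.

Adding $D$ to every payment and to $\alpha$ changes neither $p_i-\Gamma$ nor $m_i$. We call this the \emph{deposit shift}. It turns payments in $[-D,M]$ into payments in $[0,M+D]$.

\paragraph{Tilted selection.}
For $\theta\geq1$ and $u\in(0,1)$, define
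\[
u^{(\theta)}:=\frac{u\theta}{1+u(\theta-1)},\qquad
\iota_\theta(u):=u^{(\theta)}\ln\theta-\ln\big(1+u(\theta-1)\big).
\]
Thus $\iota_\theta(u)\in[0,\ln\theta]$ is the relative entropy of $\mathrm{Bernoulli}(u^{(\theta)})$ with respect to $\mathrm{Bernoulli}(u)$. Put $\mu_S(\theta):=\sum_{j\in S}q_j^{(\theta)}$, $I_S(\theta):=\sum_{j\in S}\iota_\theta(q_j)$, and
\[
\delta_S(\theta):=\sum_{y\in\mathbb Z}\big(\Sigma(y-1,S)-\theta\,\Sigma(y,S)\big)^+.
\]
By this definition, every $h$ with values in $[0,L]$ satisfies
\begin{equation}\label{eq:shift}
\E h(X_S+1)\leq\theta\,\E h(X_S)+L\,\delta_S(\theta).
\end{equation}

\begin{lemma}[Effect of one more contribution]\label{lem:shift}
For $S\subseteq N$ and $\theta\geq1$:
\begin{itemize}
\item[(a)] $\delta_S(\theta)\leq\theta e^{-I_S(\theta)}$, and $\delta_S(1)=\max_y\Sigma(y,S)$;
\item[(b)] $P(x,S)\geq\theta P(x+1,S)$ for every integer $x\geq\mu_S(\theta)$.
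\end{itemize}
\end{lemma}

\section{Bounds for Every Population}
\label{sec:finite}

We first bound the rent of an arbitrary rule and then construct the rules that will match the bound. Deferred proofs and the example calculation are in Appendix~\ref{app:finite}.

\subsection{A lower bound on each user's rent}

Write $w_i(\theta):=(q_i-q_1)/(1+q_i(\theta-1))$.

\begin{theorem}[Rent lower bound]\label{thm:lower}
Let $v=0$. For every supporting $(D,M)$-rule, every $\theta\geq1$, and every $i\neq1$,
\begin{equation}\label{eq:lower}
p_i-\Gamma\;\geq\;w_i(\theta)\Big[\frac{\beta}{q_1}-(\alpha+D)(\theta-1)-(M+D)\,\delta_{N\setminus\{1,i\}}(\theta)\Big].
\end{equation}
Moreover, $\delta_{N\setminus\{1,i\}}(\theta)\leq\theta^3e^{-I_N(\theta)}$.
\end{theorem}

\begin{proof}
By the deposit shift, assume $D=0$. Put $\varepsilon:=M\delta_{N\setminus\{1,i\}}(\theta)$, $z:=1+q_i(\theta-1)$, and $w:=w_i(\theta)$. Let $A:=\E f(X_{N_{-1}}+1)$ and $B:=\E g(X_{N_{-1}})$. Conditioning on $X_i$ and applying \eqref{eq:shift} to $Y_i$ gives
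\begin{align*}
A&=(1-q_i)\E f(Y_i+1)+q_i\E f(Y_i+2)\leq z\,\E f(Y_i+1)+q_i\varepsilon,\\
\theta B&=(1-q_i)\theta\,\E g(Y_i)+q_i\theta\,\E g(Y_i+1)\geq z\,\E g(Y_i+1)-(1-q_i)\varepsilon.
\end{align*}
Hence \eqref{eq:pdiff} yields $p_i\geq p_1+w(A-\theta B-\varepsilon)$. Since $B=p_1-m_1$ and $A=B+m_1/q_1$, this reads
\[
p_i\geq\big(1-w(\theta-1)\big)p_1+w\big(1/q_1+\theta-1\big)m_1-w\varepsilon.
\]
Both coefficients are nonnegative, so substituting $p_1\geq\Gamma$ and $m_1\geq\beta$ proves \eqref{eq:lower}. The last claim follows from Lemma~\ref{lem:shift}(a) and $\iota_\theta\leq\ln\theta$.\qed
\end{proof}

Apart from rare events, one more contribution multiplies an expected nonnegative payment by at most $\theta$. The last term of \eqref{eq:lower} measures how much the cap lets a rule exploit those events.

\subsection{Threshold rules}

A \emph{threshold rule} withholds the deposit and pays two rewards when the count reaches a level $K\geq k$:
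\[
g(x)=-D+r_1\mathbf 1[x\geq K],\qquad f(x)=-D+(r_1+r_2)\mathbf 1[x\geq K],\qquad r_1,r_2\geq0.
\]

\begin{lemma}[Rent of threshold rules]\label{lem:threshold}
Let $k\leq K\leq n-1$, $D\geq0$, and $\theta_K:=P(K-1,N_{-1})/P(K,N_{-1})$. There is a supporting threshold rule with $r_1+r_2\leq(\alpha+D+\beta/q_1)/P(K,N_{-1})$, $p_1=\Gamma$, and, for $i\neq1$,
\begin{equation}\label{eq:threshold}
p_i-\Gamma=(q_i-q_1)\,\frac{P(K-1,N\setminus\{1,i\})}{P(K-1,N_{-1})}\Big(\frac{\beta}{q_1}-(\alpha+D)(\theta_K-1)\Big)^+.
\end{equation}
\end{lemma}

The ratio of tails in \eqref{eq:threshold} is at most one, and $\theta_K\geq1$. Taking $K=k$ and $D=0$ therefore gives a two-reward scheme with rent at most
\[
\bar R_n:=\beta\Big(\frac{\mu}{nq_1}-1\Big).
\]
Threshold rules are nondecreasing in the count, so Zhang's monotonicity argument~\cite[Sect.~6]{zhang} also makes full contribution a strong equilibrium under every supporting threshold rule.

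\begin{corollary}[Two rewards are nearly optimal]\label{cor:two}
Let $v=0$, $q_n\leq1/2$, $\kappa:=q_n/q_1+\alpha/\beta$, and $0<\varepsilon\leq1$. If
\[
M\leq\frac{\varepsilon\beta q_1^2}{8}\exp\Big(\frac{\varepsilon^2n}{8\kappa^2}\Big),
\]
then every supporting $(0,M)$-rule has rent at least $(1-2\varepsilon)\bar R_n$.
\end{corollary}

The corollary covers shared pots, lotteries, and bonuses for large committees whenever their payments respect the cap. If $q_i=\Theta(1/n)$, the expected committee size is constant, but the cap is still exponential in $n$ for fixed costs.

\begin{example}\label{ex:finite}
Let $n=10^4$, $\alpha=\beta=1$, and $v=0$. Half of the users have $q_i=0.1$ and half have $q_i=0.3$. Two rewards achieve rent at most $1$. Every supporting nonnegative rule whose payments are at most $10^{58}$ has rent above $0.82$.
\end{example}

\section{Jackpots and Deposits in Large Populations}
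\label{sec:large}

We now show that Theorem~\ref{thm:lower} is tight in two different regimes. The proofs are in Appendix~\ref{app:large}.

\begin{definition}[Regular sequence]\label{def:regular}
Fix $\alpha,\beta>0$, $v\geq0$, and a probability distribution $F$ whose support has minimum $a$ and maximum $b$, with $0<a<b<1$. Let $\bar q:=\int u\,dF(u)$. A sequence of instances indexed by $n$ is \emph{regular} if all $q_i$ lie in $\supp F$, their empirical distribution $F_n$ converges weakly to $F$, and $\limsup k/n<\bar q$.
\end{definition}

\subsection{Nonnegative payments}

Define $\theta^*:=1+\beta/(\alpha a)$ and
\[
I(\theta):=\int\iota_\theta(u)\,dF(u),\qquad
R(\theta):=\Big(\frac{\beta}{a}-\alpha(\theta-1)\Big)\int\frac{u-a}{1+u(\theta-1)}\,dF(u).
\]
The function $I$ is continuous and strictly increasing, with $I(1)=0$. On $[1,\theta^*]$, the function $R$ decreases from $R(1)=\beta(\bar q/a-1)=\lim\bar R_n$ to zero.

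\begin{theorem}[Jackpot exponent]\label{thm:jackpot}
In a regular sequence, let $\liminf M_n>\alpha+\beta/a$ and $(\ln M_n)/n\to J$.
\begin{itemize}
\item[(a)] If $J=I(\theta)$ with $1\leq\theta\leq\theta^*$, then $R_n(0,M_n)\to R(\theta)$. Threshold rules attain this limit, and two-reward schemes attain it when $J=0$.
\item[(b)] If $J>I(\theta^*)$, then for all large $n$ some supporting threshold $(0,M_n)$-rule has rent zero.
\end{itemize}
\end{theorem}

Conditioning on an unusually large committee makes selection probabilities more alike. It also makes the registration payment more sensitive to one missing contribution. These effects appear in the integral and the first factor of $R(\theta)$, respectively.

\subsection{Forfeitable deposits}

\begin{theorem}[Square-root deposits]\label{thm:deposit}
Consider a regular sequence.
\begin{itemize}
\item[(a)] If $D_n/\sigma\to\tau\in(0,\infty)$, then
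\[
R_n(D_n,D_n)\to(\bar q-a)\Big(\frac{\beta}{a}-\tau\sqrt{2/\pi}\Big)^+.
\]
Threshold rules attain this limit. If $\tau>(\beta/a)\sqrt{\pi/2}$, they attain rent exactly zero for all large $n$.
\item[(b)] If $\liminf M_n>\alpha+\beta/a$ and $(1+D_n)^2\ln(nM_n)=o(n)$, then $R_n(D_n,M_n)\to R(1)$.
\end{itemize}
\end{theorem}

The rule in (a) places every registrant's deposit on a nearly even bet that the count reaches its mean. One contribution raises the chance of winning by order $1/\sigma$, so a deposit of order $\sigma=\Theta(\sqrt n)$ can replace the contribution reward. Part (b) shows that a deposit $n^\gamma$ with $\gamma<1/2$ saves nothing in the limit under any polynomial cap.

\begin{example}\label{ex:large}
Keep the costs and type proportions of Example~\ref{ex:finite} and let $n$ grow, with $k=\lceil n/10\rceil$. Then $\theta^*=11$, $I(\theta^*)\approx0.609$, and $\sigma^2\sim0.15n$. Removing the rent takes jackpots of about $e^{0.609n}$, or gains and losses of about $4.85\sqrt n$.
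\end{example}

\section{Deposits without Registration Payments}
\label{sec:zero}

The rule of Theorem~\ref{thm:deposit}(a) pays and charges users who were not selected. We now require $g\equiv0$. Bare registration is then strictly dominated, as in Zhang's zero-registration design. For $v=0$ the problem is that of inducing all agents to work with an anonymous contract~\cite{brustle} when their common cost is $\Gamma$. Appendix~\ref{app:zero} contains the proofs.

For an integer $d\geq0$, define
\[
E_d(F):=\inf\Big\{\int Q\,dF:\ Q\in\mathbb R[u],\ \deg Q\leq d+1,\ Q(0)=-1,\ Q\geq0\text{ on }\supp F\Big\}.
\]
We call a polynomial \emph{feasible} if it meets these conditions. For example, $u/a-1$ is always feasible.

\begin{theorem}[Rent staircase]\label{thm:stair}
In a regular sequence, let $d/2<\gamma<(d+1)/2$ and $n^\gamma\leq M_n\leq\exp(n^{o(1)})$. Then
\[
R_n^0(n^\gamma,M_n)\to\Gamma\,E_d(F).
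\]
\end{theorem}

The idea is that users face slightly different distributions of the others' count, because each user is missing from it. A rule with payments of size $n^\gamma$ can exploit this difference up to order $d$ in $q_i$ and no further. The expected payment conditional on selection is therefore, up to a vanishing error, an arbitrary polynomial $H(q_i)$ of degree at most $d$. A user of type $u$ earns rent $uH(u)-\Gamma=\Gamma Q(u)$. Zero rent would require $H(u)=\Gamma/u$ on the whole support.

\begin{proposition}[Heights of the steps]\label{prop:cheb}
We have $E_d(F)>0$ if and only if $\supp F$ has more than $d+1$ points. Over distributions whose support has endpoints $a$ and $b$,
\[
\sup_FE_d(F)=\frac{2}{T_{d+1}\big(\frac{b+a}{b-a}\big)-1},
\]
where $T_{d+1}$ is the Chebyshev polynomial of the first kind.
\end{proposition}

\begin{example}\label{ex:stair}
For $a=0.1$ and $b=0.4$, we have $T_j(5/3)=(3^j+3^{-j})/2$. The worst-case limiting rents with $D=M=n^\gamma$ are:
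\[
\begin{array}{l|c|c|c|c}
\gamma&\ (0,\tfrac12)\ &\ (\tfrac12,1)\ &\ (1,\tfrac32)\ &\ (\tfrac32,2)\ \\[2pt]\hline
\text{zero-registration rules}\ &3\Gamma&9\Gamma/16&\ 27\Gamma/169\ &\ 81\Gamma/1600\\
\text{all anonymous rules}&3\beta&0&0&0
\end{array}
\]
\end{example}

Since $R_n^0$ is nonincreasing in $D$ and $M$, an infinite support keeps the rent bounded away from zero under every polynomial bound on payments. For exact removal with distinct probabilities, deposits do not help at all.

\begin{proposition}[Exact extraction]\label{prop:exact}
Let $v=0$ and let the $q_i$ be distinct. A supporting zero-registration rule has rent zero if and only if $f(n)=\Gamma/\prod_iq_i$ and $f(x)=0$ for $1\leq x<n$.
\end{proposition}

In the model of~\cite{brustle}, take distinct $q_i\leq b<1$ and a common cost $\Gamma<q_1$. Extracting the full welfare means that all agents work and keep no rent. The only contract that does so therefore makes a payment of at least $\Gamma b^{-n}$.

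\section{Conclusion}

We have measured how far the two-reward design of~\cite{zhang} can be improved while remaining anonymous. In regular populations with nonnegative payments, any improvement in the limiting rent needs exponentially large rewards. Deposits of order $\sqrt n$ remove the rent, using two rewards and a higher payment threshold.

This second result depends on registration payments. Without them, each further factor $\sqrt n$ in the deposit buys one more degree in a polynomial approximation of $1/u$. With infinitely many types, no finite number of such steps suffices.

\paragraph{Future work.} Theorem~\ref{thm:stair} leaves open the transitions at integer values of $2\gamma$. Our exact limits assume selection probabilities bounded away from zero, although Theorem~\ref{thm:lower} does not. We count forfeited deposits as protocol revenue and charge nothing for locking them; lockup costs or risk aversion would change the best deposit size. Finally, our rules support full contribution but need not make it the only equilibrium.

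\appendix
\section{Proofs Omitted from the Main Text}
\label{app:all}

Besides standard inequalities and the central limit theorem, we use two facts about a sum $X$ of independent Bernoulli variables with mean $\lambda$ and variance $s^2$. First, its mass function is unimodal, with a mode in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$~\cite{darroch}. Second, Platonov's local limit theorem, as stated in~\cite{pitman}, gives a universal constant $C$ such that
\begin{equation}\label{eq:llt}
\big|s\Pr[X=y]-\phi\big((y-\lambda)/s\big)\big|\leq C/s
\end{equation}
for all $y$ in the range of $X$. Here $\phi$ is the standard normal density, and $\Phi$ will denote its distribution function.

\subsection{Equilibrium constraints and tilting}
\label{app:model}

\begin{proof}[Lemma~\ref{lem:constraints}]
Either deviation from commitment lowers the success probability by $q_i\Sigma(k-1,N_{-i})$ and so loses public value $v_i$. Abstention also loses $p_i$ and saves $\Gamma$. Bare registration pays $\E g(X_{N_{-i}})=p_i-m_i$ and saves $\beta$. This gives the constraints.

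Users $i$ and $1$ receive the same payment unless exactly one of them is selected, in which case the count is $Y_i+1$. The probabilities of these two events differ by $q_i(1-q_1)-q_1(1-q_i)=q_i-q_1$, which proves \eqref{eq:pdiff}. With $h(y):=f(y+1)-g(y)$, we have $m_i=q_i(1-q_1)\E h(Y_i)+q_iq_1\E h(Y_i+1)$. Subtracting the symmetric expression for $m_1$ proves \eqref{eq:mdiff}.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:shift}]
Let $Z:=\prod_{j\in S}(1+q_j(\theta-1))$. Then
\begin{equation}\label{eq:tilt}
\tilde\nu(y):=\Sigma(y,S)\,\theta^y/Z=\Sigma(y,S)\,\theta^{\,y-\mu_S(\theta)}e^{I_S(\theta)}
\end{equation}
is the mass function of a sum of independent $\mathrm{Bernoulli}(q_j^{(\theta)})$ variables. Let $y^*\in\{\lfloor\mu_S(\theta)\rfloor,\lceil\mu_S(\theta)\rceil\}$ be a mode. The quantity
\[
\Sigma(y-1,S)-\theta\,\Sigma(y,S)=Z\theta^{-(y-1)}\big(\tilde\nu(y-1)-\tilde\nu(y)\big)
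\]
is nonpositive for $y\leq y^*$ and nonnegative for $y>y^*$. Summing over $y>y^*$ gives $\delta_S(\theta)\leq Z\theta^{-y^*}\tilde\nu(y^*)$, with equality if $\theta=1$. Since $Z\theta^{-y^*}\leq Z\theta^{1-\mu_S(\theta)}=\theta e^{-I_S(\theta)}$, part (a) follows. An integer $x\geq\mu_S(\theta)$ satisfies $x\geq y^*$, and summing over $y>x$ gives (b).\qed
\end{proof}

\subsection{Bounds for every population}
\label{app:finite}

\begin{proof}[Lemma~\ref{lem:threshold}]
By the deposit shift, assume $D=0$. Put $P_0:=P(K,N_{-1})>0$ and $G:=\beta/q_1-\alpha(\theta_K-1)$. A threshold rule has
\[
p_1=q_1(r_1+r_2)\theta_KP_0+(1-q_1)r_1P_0,\qquad p_1-m_1=r_1P_0.
\]
If $G\geq0$, take $r_1=\alpha/P_0$ and $r_2=G/(\theta_KP_0)$. Then $p_1=\Gamma$ and $m_1=\beta$. If $G<0$, take $r_2=0$ and $r_1P_0=\Gamma/(1+q_1(\theta_K-1))$. Then $p_1=\Gamma$, and $q_1(\theta_K-1)>\beta/\alpha$ gives $r_1P_0<\alpha$, so $m_1>\beta$.

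In both cases $r_1\leq\alpha/P_0$ and $r_2=G^+/P(K-1,N_{-1})\leq\beta/(q_1P_0)$. Equation~\eqref{eq:pdiff} gives \eqref{eq:threshold}, and in particular $p_i\geq\Gamma$. Since $f(y+1)\geq g(y)$, equation~\eqref{eq:mdiff} gives $m_i\geq m_1\geq\beta$. The rule is therefore supporting for every $v\geq0$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:two}]
Take $\theta:=1+\varepsilon/(\kappa q_1)\leq2/q_1$. Put $y_j:=q_j(\theta-1)$ and $x:=\alpha q_1(\theta-1)/\beta$. Then $y_j\geq\varepsilon/\kappa$ and $x+y_j\leq\varepsilon\leq1$. Hence
\[
q_j^{(\theta)}-q_j=\frac{(1-q_j)y_j}{1+y_j}\geq\frac{\varepsilon}{4\kappa},
\]
and Pinsker's inequality gives $I_N(\theta)\geq n\varepsilon^2/(8\kappa^2)$. It follows that $M\theta^3e^{-I_N(\theta)}\leq\varepsilon\beta/q_1$. Theorem~\ref{thm:lower} yields
\[
p_i-\Gamma\geq\frac{\beta(q_i-q_1)}{q_1}\cdot\frac{1-x-\varepsilon}{1+y_i}.
\]
The last factor is at least $1-x-\varepsilon-y_i\geq1-2\varepsilon$. Averaging over $i$, with $p_1\geq\Gamma$, completes the proof.\qed
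\end{proof}

\appheading{Computation of Example~\ref{ex:finite}}
Here $\bar R_n=1$. At $\theta=3/2$ we have $\iota_\theta(0.1)>0.00913$ and $\iota_\theta(0.3)>0.01889$. Thus $I_N(\theta)>140$ and $10^{58}\theta^3e^{-140}<0.01$. Each user with $q_i=0.3$ has $p_i-\Gamma\geq(0.2/1.15)(10-0.5-0.01)>1.65$, and all other users have $p_i\geq\Gamma$.

\subsection{Large populations}
\label{app:large}

Along a regular sequence, every point of $\supp F$ is a limit of selection probabilities. In particular, $q_1\to a$. Hoeffding's inequality gives $P(k,N_{-1})\to1$ and $\bar v:=\max_iv_i=e^{-\Omega(n)}$ or $\bar v=0$. By Lemma~\ref{lem:constraints}, a supporting rule remains supporting when $v$ is replaced by $0$ and $\beta$ by $\beta-\bar v$. Consequently \eqref{eq:lower} and $p_i\geq\Gamma$ hold up to an additive $o(1)$, uniformly over rules, users, and $\theta$.

For $0\leq\eta\leq1$ and $u\in[a,b]\cup[1-b,1-a]$, Pinsker's inequality gives
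\begin{equation}\label{eq:quadratic}
\iota_{1+\eta}(u)\geq2\big(u(1-u)\eta/2\big)^2\geq c_0\eta^2,\qquad c_0:=a^2(1-b)^2/2.
\end{equation}
Also, $\partial_\theta\iota_\theta(u)=(\partial_\theta u^{(\theta)})\ln\theta>0$ for $\theta>1$, so $I$ is strictly increasing.

\begin{proof}[Theorem~\ref{thm:jackpot}]
\emph{Lower bound.} Let $J=I(\theta)$ and fix $\theta'>\theta$. Since $I_N(\theta')/n\to I(\theta')>J$, the last term of \eqref{eq:lower} at $\theta'$ tends to zero. Averaging over users gives $\liminf R_n(0,M_n)\geq R(\theta')$. Now let $\theta'\downarrow\theta$.

\emph{Upper bound for $J=0$.} Apply Lemma~\ref{lem:threshold} with $K=k$ and $D=0$. The resulting two-reward scheme has payments at most $\alpha+\beta/a+o(1)\leq M_n$ and rent at most $\bar R_n\to R(1)$.

\emph{Upper bound for $J>0$.} Fix $1<\theta'<\theta''$ with $I(\theta'')<J$, and let $K:=\lceil\mu_N(\theta')\rceil+2$. The limit of $K/n$ lies in $(\bar q,1)$, so $k\leq K\leq n-1$ for large $n$. Lemma~\ref{lem:shift}(b) gives $\theta_K\geq\theta'$ and, for $S=N\setminus\{1,i\}$,
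\begin{align*}
P(K-1,N_{-1})&=q_iP(K-2,S)+(1-q_i)P(K-1,S)\\
&\geq\big(1+q_i(\theta'-1)\big)P(K-1,S).
\end{align*}
The rule of Lemma~\ref{lem:threshold} with $D=0$ therefore satisfies
\begin{equation}\label{eq:jackpot-upper}
0\leq p_i-\Gamma\leq w_i(\theta')\big(\beta/q_1-\alpha(\theta'-1)\big)^+.
\end{equation}
To bound its payments, tilt $X_{N_{-1}}$ by $\theta''$. By Chebyshev's inequality, the tilted law gives mass at least $3/4$ to the points within $\sqrt n$ of $\mu_{N_{-1}}(\theta'')$. These points exceed $K$ for large $n$. Thus \eqref{eq:tilt} gives
\[
P(K,N_{-1})\geq\tfrac34(\theta'')^{-\sqrt n}e^{-I_{N_{-1}}(\theta'')}=e^{-nI(\theta'')-o(n)},
\]
and all payments are eventually at most $M_n$. For (a), average \eqref{eq:jackpot-upper} and let $\theta'\uparrow\theta$. For (b), choose $\theta'>\theta^*$, so that the right side of \eqref{eq:jackpot-upper} is eventually zero.\qed
\end{proof}

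\begin{proof}[Theorem~\ref{thm:deposit}]
\emph{Part (a).} Removing two users changes the mean and variance of the count by $O(1)$. By Lemma~\ref{lem:shift}(a) and \eqref{eq:llt}, we have $2D_n\delta_{N\setminus\{1,i\}}(1)\to\tau\sqrt{2/\pi}$ uniformly in $i$. The lower bound follows from \eqref{eq:lower} at $\theta=1$, together with $p_i\geq\Gamma-o(1)$.

For the upper bound, fix $z>0$ and apply Lemma~\ref{lem:threshold} with $D=D_n$ and $K:=\lfloor\mu-z\sigma\rfloor$. For large $n$ we have $k\leq K\leq n-1$. Since $P(K,N_{-1})\to\Phi(z)>1/2$ and $D_n\to\infty$, eventually $r_1+r_2\leq2D_n$. The rule is then a $(D_n,D_n)$-rule. By \eqref{eq:llt},
\[
(\alpha+D_n)(\theta_K-1)=(\alpha+D_n)\frac{\Sigma(K-1,N_{-1})}{P(K,N_{-1})}\to\tau\frac{\phi(z)}{\Phi(z)}.
\]
Equation~\eqref{eq:threshold} bounds the upper limit of the rent by $(\bar q-a)(\beta/a-\tau\phi(z)/\Phi(z))^+$. As $z\downarrow0$, the ratio $\phi(z)/\Phi(z)$ tends to $\sqrt{2/\pi}$. If $\tau\sqrt{2/\pi}>\beta/a$, a small fixed $z$ makes the positive part in \eqref{eq:threshold} zero for all large $n$.

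\emph{Part (b).} The two-reward scheme in the preceding proof gives the upper bound. For the lower bound, take $\theta=1+\eta$ with $\eta:=\sqrt{2\ln(nM_n)/(c_0n)}$. The hypothesis gives $\eta\to0$, $(\alpha+D_n)\eta\to0$, and $D_n=o(\sqrt n)$. By \eqref{eq:quadratic}, the last term of \eqref{eq:lower} is at most $8(M_n+D_n)/(nM_n)^2\to0$. Averaging \eqref{eq:lower} gives $\liminf R_n(D_n,M_n)\geq R(1)$.\qed
\end{proof}

\subsection{Zero-registration rules}
\label{app:zero}

Write $\Delta h(y):=h(y+1)-h(y)$. The next lemma extends \eqref{eq:shift} to higher differences.

\begin{lemma}[Higher differences]\label{lem:smooth}
Let $|S|\geq\ell\geq1$, let $q_j\in[a,b]$ for $j\in S$, and let $0<\eta\leq1$. Every $h$ with values in $[0,L]$ satisfies
\[
\big|\E\Delta^\ell h(X_S)\big|\leq\eta^\ell\,\E h(X_S)+\ell\,2^{\ell+1}L\exp\big(-c_0\eta^2\lfloor|S|/\ell\rfloor\big).
\]
\end{lemma}

\begin{proof}
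Split $S$ into $\ell$ groups, each of size at least $s:=\lfloor|S|/\ell\rfloor$. Let $\nu_j$ be the mass function of the count in group $j$, and put $\nabla\nu_j(y):=\nu_j(y-1)-\nu_j(y)$. Summation by parts gives
\[
\E\Delta^\ell h(X_S)=\sum_yh(y)\,(\nabla\nu_1*\dots*\nabla\nu_\ell)(y).
\]
Let $e_j(y)$ be $\nabla\nu_j(y)$ clipped to the interval $[-\eta\nu_j(y),\eta\nu_j(y)]$. Then
\begin{align*}
\|\nabla\nu_j-e_j\|_1={}&\sum_y\big(\nu_j(y-1)-(1+\eta)\nu_j(y)\big)^+\\
&+\sum_y\big((1-\eta)\nu_j(y)-\nu_j(y-1)\big)^+.
\end{align*}
The first sum is at most $2e^{-c_0\eta^2s}$ by Lemma~\ref{lem:shift}(a) and \eqref{eq:quadratic}. Since $1-\eta\leq1/(1+\eta)$, the second is at most $\sum_y(\nu_j(y)-(1+\eta)\nu_j(y-1))^+$. This is the first sum for the number of unselected users in the group, so it obeys the same bound.

Replace the factors $\nabla\nu_j$ by $e_j$ one at a time. All factors have $\ell_1$-norm at most $2$, so the convolution changes by at most $\ell\,2^{\ell-1}\cdot4e^{-c_0\eta^2s}$ in that norm. Finally, $|e_1*\dots*e_\ell|\leq\eta^\ell\,\Sigma(\cdot,S)$ pointwise. Summing against $h$ proves the claim.\qed
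\end{proof}

\begin{proof}[Theorem~\ref{thm:stair}]
When $g\equiv0$ we have $m_i=p_i$, so the only constraints are $p_i\geq\Gamma-v_i$. All error terms below are uniform in $i$.

\emph{Upper bound.} Fix a feasible $Q$. Since $Q(0)=-1$, the function $H(u):=\Gamma(1+Q(u))/u$ is a polynomial, say $H(u)=\sum_{\ell=0}^d\lambda_\ell(-u)^\ell$. Define $A_\ell(y)$ by
\[
\frac{(1+\zeta)^y}{\prod_{j\in N}(1+q_j\zeta)}=\sum_{\ell\geq0}A_\ell(y)\,\zeta^\ell\qquad(|\zeta|<1).
\]
At $y=X_{N_{-i}}$ the left side has expectation $1/(1+q_i\zeta)$. Hence $\E A_\ell(X_{N_{-i}})=(-q_i)^\ell$, and $\psi:=\sum_{\ell\leq d}\lambda_\ell A_\ell$ satisfies $\E\psi(X_{N_{-i}})=H(q_i)$.

For $n\geq4$, $0\leq y\leq n$, and $|\zeta|=n^{-1/2}$, the estimate $|\ln(1+z)-z|\leq|z|^2$ for $|z|\leq1/2$ bounds the modulus of the left side by $\exp(|y-\mu|/\sqrt n+2)$. Cauchy's estimate then gives
\[
|\psi(y)|=O\big(n^{d/2}e^{|y-\mu|/\sqrt n}\big).
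\]
Let $t:=(\ln n)^{2/3}$. Set $f(y+1):=\psi(y)$ if $|y-\mu|\leq(t+1)\sqrt n$, and let $f$ vanish elsewhere. Then $|f|\leq n^{d/2+o(1)}$, and $f(x)=0$ for $x<k$ when $n$ is large.

Put $W:=|X_{N_{-i}}-\mu|/\sqrt n$. Hoeffding's inequality gives $\Pr[W>x+1]\leq2e^{-2x^2}$ for $x\geq0$, so $\E e^{2W}=O(1)$. By Cauchy--Schwarz, truncation changes $\E\psi(X_{N_{-i}})$ by $O(n^{d/2}e^{-t^2})=o(1)$. Therefore
\[
p_i=\Gamma\big(1+Q(q_i)\big)+o(1)\geq\Gamma-o(1).
\]
Multiplying $f$ by a factor $1+o(1)$ makes the rule supporting. Its payments eventually lie in $[-n^\gamma,n^\gamma]$, and its rent tends to $\Gamma\int Q\,dF$. Taking the infimum over $Q$ proves the upper bound.

\emph{Approximation by a polynomial.} For the lower bound, pass to a subsequence of supporting rules whose rents converge to $\rho:=\liminf R_n^0(n^\gamma,M_n)$. By the upper bound and $p_i\geq\Gamma-\bar v$, we have $0\leq\rho<\infty$. Put $D:=n^\gamma$ and $h(y):=f(y+1)+D\in[0,M_n+D]$. For $U\subseteq N$, write $Z_U:=X_{N\setminus U}$, so that $p_i=q_i(\E h(Z_{\{i\}})-D)$.

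Let $j_0$ be a user with the smallest $p_i$. Then $p_{j_0}=O(1)$ and $\E h(Z_{\{j_0\}})=O(D)$. Choose further distinct users $j_1,\dots,j_d$, and set $U_\ell:=\{j_0,\dots,j_\ell\}$. For any function $\chi$ and distinct $i,j\notin U$, conditioning on $X_j$ and on $X_i$ gives
\[
\E\chi(Z_{U\cup\{i\}})=\E\chi(Z_{U\cup\{j\}})+(q_j-q_i)\,\E\Delta\chi(Z_{U\cup\{i,j\}}).
\]
Apply this successively with $j=j_0,\dots,j_d$ and $\chi=h,\Delta h,\dots,\Delta^dh$. For $i\notin U_d$ we obtain
\begin{equation}\label{eq:newton}
\E h(Z_{\{i\}})=G_n(q_i)+\E\Delta^{d+1}h(Z_{U_d\cup\{i\}})\prod_{r=0}^{d}(q_{j_r}-q_i),
\end{equation}
where
\[
G_n(u):=\sum_{\ell=0}^d\E\Delta^\ell h(Z_{U_\ell})\prod_{r<\ell}(q_{j_r}-u)
\]
has degree at most $d$ and does not depend on $i$. For $i=j_\ell$, stopping after $\ell$ steps gives $\E h(Z_{\{i\}})=G_n(q_i)$ exactly, because the later terms of $G_n$ vanish at $q_i$.

Now let $i\notin U_d$. The users $j_1,\dots,j_d,i$ are all unselected with probability at least $(1-b)^{d+1}$. Since $h\geq0$,
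\[
\E h(Z_{U_d\cup\{i\}})\leq(1-b)^{-(d+1)}\,\E h(Z_{\{j_0\}})=O(n^\gamma).
\]
Choose $\xi$ with $\gamma/(d+1)<\xi<1/2$, and apply Lemma~\ref{lem:smooth} with $\ell=d+1$ and $\eta=n^{-\xi}$. The remainder in \eqref{eq:newton} is at most
\[
O\big(n^{\gamma-(d+1)\xi}\big)+\exp\big(n^{o(1)}-\Omega(n^{1-2\xi})\big)=o(1)
\]
in absolute value. Define $Q_n(u):=u(G_n(u)-D)/\Gamma-1$. Then $\deg Q_n\leq d+1$, $Q_n(0)=-1$, and $p_i-\Gamma=\Gamma Q_n(q_i)+o(1)$. Hence
\begin{equation}\label{eq:qn}
\min_iQ_n(q_i)\geq-o(1),\qquad\Gamma\int Q_n\,dF_n\to\rho.
\end{equation}

\emph{Passage to the limit.} If $|\supp F|\leq d+1$, the polynomial $-\prod_{z\in\supp F}(1-u/z)$ is feasible, so $E_d(F)=0\leq\rho$. Otherwise $Q\mapsto\int|Q|\,dF$ is a norm on polynomials of degree at most $d+1$. The maps $Q\mapsto\int|Q|\,dF_n$ converge to it pointwise and are uniformly Lipschitz in the coefficients. They therefore converge uniformly on the unit sphere of coefficient vectors. By \eqref{eq:qn}, $\int|Q_n|\,dF_n=O(1)$, so the coefficients of $Q_n$ are bounded.

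Let $Q$ be a subsequential limit of $Q_n$. Then $Q(0)=-1$. Every point of $\supp F$ is a limit of selection probabilities, so \eqref{eq:qn} gives $Q\geq0$ on $\supp F$. Thus $Q$ is feasible, and $\rho=\Gamma\int Q\,dF\geq\Gamma E_d(F)$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:cheb}]
We just saw that $E_d(F)=0$ when $|\supp F|\leq d+1$. Otherwise $\int|Q|\,dF$ is a norm on a finite-dimensional space, so $|Q(0)|\leq C_F\int|Q|\,dF$ for some constant $C_F$. This gives $E_d(F)\geq1/C_F>0$.

Let $\omega(u):=(a+b-2u)/(b-a)$ and $T:=T_{d+1}(\omega(0))>1$. The polynomial $(1-T_{d+1}(\omega(u)))/(T-1)$ equals $-1$ at zero and takes values in $[0,2/(T-1)]$ on $[a,b]$. Hence $E_d(F)\leq2/(T-1)$.

For the reverse bound, define $a=u_0<\dots<u_{d+1}=b$ by $\omega(u_j)=\cos(j\pi/(d+1))$, so that $T_{d+1}(\omega(u_j))=(-1)^j$. Lagrange interpolation gives $Q(0)=\sum_jL_jQ(u_j)$ whenever $\deg Q\leq d+1$, where $L_j:=\prod_{r\neq j}u_r/(u_r-u_j)$ has sign $(-1)^j$. Applying this to $1$ and to $T_{d+1}\circ\omega$ gives $\sum_jL_j=1$ and $\sum_j|L_j|=T$. Thus $\sum_{j\text{ odd}}|L_j|=(T-1)/2$.

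For $0<\varepsilon<1$, let $F$ put mass $2(1-\varepsilon)|L_j|/(T-1)$ on each $u_j$ with $j$ odd, and spread mass $\varepsilon$ uniformly on $[a,b]$. A feasible $Q$ is nonnegative on $[a,b]$, so $Q(0)=-1$ forces $\sum_{j\text{ odd}}|L_j|Q(u_j)\geq1$. Hence $E_d(F)\geq2(1-\varepsilon)/(T-1)$. Let $\varepsilon\downarrow0$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:exact}]
A supporting rule has rent zero exactly when
\[
q_i\sum_{y=0}^{n-1}\Sigma(y,N_{-i})f(y+1)=\Gamma\qquad\text{for all }i.
\]
The stated $f$ solves this system. Row $i$ of the matrix $(\Sigma(y,N_{-i}))_{i,y}$ lists the coefficients of $\prod_{j\neq i}(1-q_j+q_jz)$. At $z=1-1/q_i$, only the $i$th of these polynomials is nonzero. The rows are therefore linearly independent, and the solution is unique.\qed
\end{proof}

\end{document}
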